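\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bks}{\textsc{bks}}
\newcommand{\spq}{\textsc{spq}}
\newcommand{\sample}{\textsc{sample}}
\newcommand{\sweep}{\textsc{sweep}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Truthful Prioritization with Fake Traffic:\\ A Tight Efficiency Bound for Spectrum Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A router sells bandwidth to at most $n$ buyers, each of whom bids a per-byte value once and may then delay or pad her traffic. Shnayder, Parkes, Kawadia and Hoon state that priority queueing with resampled bids makes truthful bidding and straightforward use of the link a dominant strategy under natural demand. We show that padding defeats this mechanism, and that no payment rule repairs it. For known $n$ and exogenous arrival times, we design a mechanism that has the dominant-strategy property for every outcome of its coins, pays no rebates, and allows all natural demands as well as some history-dependent ones. If past service never increases a buyer's demand, its expected welfare is at least a $(1-o(1))\sqrt{2/n}$ fraction of the offline optimum. This is optimal, including the constant: no online mechanism that is truthful in expectation for time-varying and buffered demand guarantees a fraction above $(1+\sqrt{2n+1})/n$ over all values and session lengths.
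\end{abstract}

\section{Introduction}

The owner of a mobile connection can resell spare capacity to nearby devices. When their traffic exceeds the link, the router has to decide whom to serve first. It knows neither what a byte is worth to each buyer nor what each buyer will want to send later, and it cannot tell useful packets from filler. A protocol should therefore make it optimal for a buyer to bid her value and to send exactly the traffic she has.

Shnayder, Parkes, Kawadia and Hoon~\cite{SPKH} formalized this problem. They combine strict priority queueing (\spq{}) with the resampling payments of Babaioff, Kleinberg and Slivkins~\cite{BKS} (\bks{}). Their main buy-side result~\cite[Theorem~4.5]{SPKH} says that, for a class of \emph{natural} demands, no buyer gains in expectation by misreporting, delaying or padding. The claim about padding is false. A buyer whose bid has been resampled can be paid for each byte she sends, and Example~1 below shows how to exploit this. The defect does not lie in the choice of payments. Even with two buyers and two epochs, a truthful mechanism cannot always reproduce the \spq{} schedule with a fixed probability above $1/2$ (Corollary~\ref{cor:spq}).

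We obtain the intended incentive property, in a stronger form, from a different prioritization scheme. In a \emph{price ladder} the queue is random, and a buyer's bid determines only whether she meets a price set by those ahead of her. Straightforward play is then dominant for every outcome of the coins, against adaptive padding and delay, and without rebates (Theorem~\ref{thm:truthful}). This holds for every natural demand. It also holds for a buyer who gives up after a spell without service, a case that~\cite{SPKH} excludes.

Our main result determines how efficient a truthful mechanism can be. Suppose that past service never increases demand, as with constant, time-varying and buffered traffic. Then the best fraction of the offline optimal welfare that can be guaranteed with $n$ buyers is
\[
(1+o(1))\sqrt{2/n}.
\]
A price ladder attains it with online arrivals and no prior, given only the bound $n$ (Theorem~\ref{thm:upper}). The matching impossibility allows arbitrary payments and requires truthfulness only in expectation (Theorem~\ref{thm:lower}). It holds on instances where \spq{} is optimal, and it uses a wide range of values and session lengths. For comparison, a rule that ignores bids guarantees at most $1/n$. If service can increase demand, then $1/n$ is the best guarantee even without incentive constraints (Proposition~\ref{prop:all}).

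\subsection{Related work}

The closest work is~\cite{SPKH}. We use its model, its idea of isolating a buyer from those behind her, and its lemma that greedy use maximizes throughput under natural demand. Its Lemma~4.4, on bidding by buyers who are forced to be greedy, is unaffected by our example. So are the reductions of~\cite{BKS} and of Wilkens and Sivan~\cite{WS}, in which an agent acts only through her bid.

Private deadlines are a known obstacle for unit-demand buyers. Lavi and Nisan~\cite{LN} rule out a constant approximation by deterministic truthful auctions of expiring items. Hajiaghayi et al.~\cite{HKMP} obtain a constant when buyers cannot report late departures, and Cole et al.~\cite{CDF} study mechanisms that charge at the time of service. For online supply, Babaioff et al.~\cite{BBR} obtain ratio $O(\log n)$ by serving a random number of top bidders in a bid-independent order. They prove a lower bound of $\Omega(\log\log n)$ for universally truthful mechanisms.

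Feldman et al.~\cite{FFLMR} study unit-demand buyers whose desired items are private. With $\nu$ the smaller of the numbers of buyers and items, they give ratio $O(\log\nu)$, a lower bound of $\Omega(\log\nu/\log\log\nu)$ for universal truthfulness, and a lower bound of $2$ for truthfulness in expectation. As in their logarithmic lower bound, our hard instance gives earlier deadlines to buyers with higher values. Our buyers want many units, and the resulting bound is polynomial and holds in expectation. Its proof combines Myerson's envelope identity~\cite{Myerson} with constraints across demand types, an approach also used for private demands in~\cite{DHP}.

Our prices come from a sample of excluded bidders, following Goldberg et al.~\cite{GHW}. The rule that moves the price is a rank-based version of the fixed-window rule for selecting a monotone subsequence online. Samuels and Steele~\cite{SS} showed that the optimal expected length in that problem is asymptotic to $\sqrt{2n}$; see~\cite{PS} for random permutations. We need more than the length: every buyer must have nearly the same chance of selection, and prices must never fall as buyers arrive.

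\section{Model}

{\bf Time and value:} There are epochs $1,\dots,T$, each with capacity $1$. The router knows a bound $n$ on the number of buyers. Buyer $i$ has an exogenous allocation period and a private value $v_i\ge0$ per byte, and submits a bid $b_i\ge0$ on arrival. Buyers are numbered in order of arrival. We say that $i$ \emph{outranks} $j$ if $b_i>b_j$, or if $b_i=b_j$ and $i<j$.

{\bf Demand:} In epoch $t$ a buyer can use up to $d(t,z_{<t})\in[0,1]$ bytes, where $z_{<t}$ lists her real traffic in earlier epochs. Demand is zero outside her allocation period. Demand may be random, in which case our statements apply to each realization. A schedule $z\ge0$ is \emph{feasible} if $z_t\le d(t,z_{<t})$ for all $t$. The \emph{greedy} schedule for capacities $(c_t)$ is given by $z_t=\min(c_t,d(t,z_{<t}))$.

\begin{definition}
A demand is \emph{eager} if, for all capacities $(c_t)$ and every $t$, the greedy schedule maximizes $z_1+\dots+z_t$ among feasible schedules with $z\le c$. It is \emph{satiable} if it is eager and $d(t,z_{<t})$ is nonincreasing in each coordinate of $z_{<t}$.
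\end{definition}

A demand is \emph{natural}~\cite{SPKH} if it depends on the past only through the total $x$, and $x+\min(c,d(t,x))$ is nondecreasing in $x$ for each $c\ge0$. Induction on $t$ shows that natural demands are eager~\cite[Lemma~4.3]{SPKH}. The first three examples below are from that paper, with demand capped at the link capacity.

\emph{Time-varying demand:} $d(t,x)=g(t)$. This is natural and satiable.

\emph{Buffered demand:} $d(t,x)=\min(1,(\sum_{p\le t}g(p)-x)_+)$. This is also natural and satiable.

\emph{Impatient buyer:} demand is constant up to some time, and continues afterwards only if $x$ exceeds a threshold. This is natural but not satiable.

\emph{Timeout:} demand is constant until the buyer goes $30$ consecutive epochs without real traffic, and zero afterwards. This depends on more than $x$. It is eager, because the greedy schedule times out no earlier than any other.

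{\bf Routing:} In each epoch every buyer requests an amount in $[0,1]$. The router serves each buyer at most her request, and serves at most $1$ in total. It may use its coins, the bids received, and all past and current requests. Under \spq{} it serves the requests in a given order, as far as capacity allows; unless we name another order, this is decreasing order of bid. Payments may be any function of the whole transcript and the coins, with finite expectation.

{\bf Strategies:} A buyer observes her own service and any prices quoted to her, and may adapt her requests to them. The real part of her traffic must form a feasible schedule. The rest is fake, and the router cannot tell the difference. Her utility is $v_i$ times her total real traffic, minus her payment. She plays \emph{straightforwardly} if she bids $v_i$, always requests her current demand, and sends no fake traffic.

\begin{definition}
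Fix a class of demands. A mechanism is \emph{universally truthful} if straightforward play is optimal for a buyer with demand in the class, for all strategies of the others and every outcome of the coins. It is \emph{truthful in expectation} if straightforward play maximizes her expected utility whenever the others have demands in the class and play straightforwardly.
\end{definition}

We achieve the first property and prove impossibility under the second, weaker one.

{\bf Welfare:} Under straightforward play let $W_t=\sum_i v_iz_{i,t}$ and $W=\sum_tW_t$. Let $\OPT$ be the largest welfare of feasible schedules that jointly respect capacity. (If the supremum is not attained, apply our arguments to nearly optimal schedules.) A mechanism is \emph{$\rho$-efficient} on a class of demands if $\E[W]\ge\rho\,\OPT$ for all horizons, values and demands in the class, with at most $n$ buyers.

\section{Prioritization and Payments}

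\subsection{The BKS mechanism}

The mechanism of~\cite{SPKH} has a reserve price $r\ge0$ and a parameter $\mu\in(0,1)$. Independently with probability $\mu$, each bid is lowered to $r+(b_i-r)\xi^{1/(1-\mu)}$, with $\xi$ uniform on $[0,1]$. The router runs \spq{} on the resulting bids. Buyer $i$ pays $b_i$ per byte, less a rebate of $(b_i-r)/\mu$ per byte if her bid was lowered.
\smallskip

{\bf Example 1.} \emph{Take two epochs and values with $v_1>r/(1-\mu)$ and $r<v_2<v_1$. Buyer 2 demands one unit in epoch 1 and nothing afterwards. Buyer 1 is impatient: she demands one unit in epoch 1, and one in epoch 2 only if $x>1/2$. Suppose that she bids truthfully but always fills the link in epoch 2. If she wins epoch 1, nothing changes. With positive probability she loses it, and then her bid must have been lowered. In that case her fake unit changes her payment by $v_1-(v_1-r)/\mu<0$. For $r=0$, $v_1=3$ and $v_2=2$, she loses with probability at least $\frac23\mu(1-\mu)$, so her expected gain is at least $2(1-\mu)^2$.}
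\smallskip

Both demands are natural, so Theorem~4.5 of~\cite{SPKH} fails for every $\mu$ and $r$. Its proof assumes that padding adds at least as much traffic at a high bid as at a low one. In the example the opposite holds.

\subsection{Price ladders}

\begin{definition}
A \emph{price ladder} is a mechanism of the following form.
\begin{enumerate}
\item The coins fix an order of the buyers, the \emph{queue}, which never changes.
\item The coins and arrival times determine the epochs in which each buyer is \emph{eligible}.
\item Buyer $i$ has prices $p_{i,t}\in[0,\infty]$, nondecreasing in $t$. They are determined by the coins, the arrival times and the bids of buyers ahead of her. She is \emph{admitted} in epoch $t$ if $b_i>p_{i,t}$, and is not if $b_i<p_{i,t}$. Ties are settled from the same information.
\item In each epoch the eligible admitted buyers are served by \spq{} in queue order, and buyer $i$ pays $p_{i,t}$ per byte.
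\end{enumerate}
\end{definition}

A random choice among price ladders is again a price ladder. Our first ladder is simple and is efficient up to a constant factor.

\begin{definition}[\sample$(n)$]
Each buyer is independently a \emph{marker} with probability $1/2$. Markers stand at the front of the queue and are never eligible. Each other buyer $i$ independently draws $k_i$ uniformly from $\{1,\dots,2n\}$ and is eligible from her arrival. These buyers are queued by increasing $k_i$, with ties broken by number. Buyer $i$'s price is the $k_i$-th highest bid among the markers who have arrived, or $0$ if there are fewer than $k_i$. She is admitted if fewer than $k_i$ of them outrank her.
\end{definition}

\subsection{The Sweep mechanism}

To reach the optimal constant, we lower the price along the queue only when someone extends a decreasing sequence of bids. Set
\[
N=2n,\quad \eps=n^{-0.02},\quad a=\lceil\eps N\rceil,\quad w=\sqrt{2(1+4\eps)n},\quad k=\lceil aw/N\rceil,\quad D=\lceil n^{0.9}\rceil .
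\]
Divide the buyers, in order of arrival, into \emph{batches} of $n'=\lceil n^{0.94}\rceil$. A buyer who has arrived is \emph{fresh} until her batch is complete, and \emph{settled} from then on. The \emph{stage} of an epoch is the number of complete batches, which is at most $n^{0.06}$. For $n$ below a sufficiently large constant, \sweep$(n)$ is just \sample$(n)$. Otherwise it is defined as follows.

\begin{definition}[\sweep$(n)$]
With probability $\eps$, run a separate copy of \sample$(n')$ on each batch, with a buyer eligible only while she is fresh. With the remaining probability, run the \emph{main branch}:
\begin{enumerate}
\item Add dummy buyers $n+1,\dots,N$. Draw a uniformly random queue of $1,\dots,N$, and an independent $U$ uniform on $\{1,\dots,D\}$. The first $a$ positions hold \emph{markers}. Real buyers in positions $a+1,\dots,N-a$ are eligible once settled. Nobody else is eligible.
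\item For each stage $s\ge1$ define \emph{stage bids}. Members of the first $s$ batches have their own bids, dummies $n+1,\dots,n+sD+U$ bid $\infty$, and all others bid $0$. Rank everyone by stage bid, breaking ties by number. Rank $1$ is the highest.
\item Test positions $a+1,\dots,N-a$ in order. The \emph{frontier} is the lowest-ranked buyer to have passed so far in this stage; initially it lies above everyone. The next buyer is \emph{quoted} the stage bid of the $k$-th marker below the frontier, and \emph{passes} if she outranks that marker. If there is no such marker, she is quoted $0$ and passes.
\item A settled buyer's price is the largest of her quotes over the stages so far in which she is settled. She is admitted if she passed in all of them. Before she is settled her price is $0$.
\end{enumerate}
\end{definition}

A quote uses only the stage bids of buyers ahead in the queue, and step~4 makes prices nondecreasing. So \sweep{} is a price ladder. The shift $U$ will equalize the chances of different ranks. The shift $sD$ will make quotes rise from stage to stage, so that the maximum in step~4 costs almost nothing.

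\section{Buyer incentives}

In a price ladder, let $c_{i,t}$ be the capacity left in epoch $t$ by the buyers ahead of $i$ if she is eligible, and $0$ otherwise.

\begin{lemma}[isolation]\label{lem:iso}
Fix the coins, the realized demands and the strategies of the other buyers. Then the sequences $(c_{i,t})$ and $(p_{i,t})$ do not depend on the strategy of buyer $i$.
\end{lemma}
\begin{proof}
Use induction along the queue. A buyer's prices and capacities are determined by the coins, the arrival times, and the bids and traffic of those ahead of her. Together with her own strategy, they determine all that she observes and does. Hence nothing that $i$ does affects anyone ahead of her, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:truthful}
Every price ladder is universally truthful for eager demands, and in particular for natural demands. A straightforward buyer pays between $0$ and $v_i$ for each byte.
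\end{theorem}
\begin{proof}
Fix everything as in Lemma~\ref{lem:iso} and drop the index $i$. Put $\delta_t=(v-p_t)_+$, which is nonincreasing, and $\delta_{T+1}=0$. Let $\bar z$ be the greedy schedule for $(c_t)$. Under any strategy, the real traffic $z$ is feasible and satisfies $z\le c$, and fake bytes have a nonnegative price. The buyer's utility is therefore at most
\[
\sum_t\delta_tz_t=\sum_t(\delta_t-\delta_{t+1})\sum_{p\le t}z_p\le\sum_t(\delta_t-\delta_{t+1})\sum_{p\le t}\bar z_p=\sum_t\delta_t\bar z_t ,
\]
where the inequality is eagerness.

The epochs with $p_t<v$ form an initial segment. A straightforward buyer is admitted throughout this segment and follows $\bar z$. Afterwards she is served only at price $v$, which adds nothing to her utility. So she attains the bound.
\end{proof}

\section{Efficiency}

Throughout this section buyers are straightforward and demands are satiable. Let $\hat c_{j,t}$ equal $c_{j,t}$ if $j$ is admitted and $0$ otherwise. Fix optimal schedules $z^*$. For a set $P$ of pairs $(j,t)$, write $\OPT(P)=\sum_{(j,t)\in P}v_jz^*_{j,t}$. The first lemma reduces the analysis to single epochs.

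\begin{lemma}\label{lem:acct}
Let $\rho,\kappa\ge0$. If $v_j\E[\hat c_{j,t}]\ge\rho v_j-\kappa\E[W_t]$ for all $(j,t)\in P$, then $\E[W]\ge\frac{\rho}{1+\kappa}\OPT(P)$.
\end{lemma}
\begin{proof}
Fix the coins. The schedule $(\hat c_{j,t}z^*_{j,t})_t$ lies below $z^*_j$, so it is feasible by satiability. It also lies below $\hat c_j$. Buyer $j$ follows the greedy schedule for $\hat c_j$, so her total is at least $\sum_t\hat c_{j,t}z^*_{j,t}$. Since $\sum_jz^*_{j,t}\le1$,
\[
\E[W]\ge\sum_{(j,t)\in P}z^*_{j,t}\,v_j\E[\hat c_{j,t}]\ge\rho\,\OPT(P)-\kappa\E[W].\qedhere
\]
\end{proof}

\subsection{The Sample mechanism}

\begin{lemma}\label{lem:sample}
In \sample$(n)$, every buyer $j$ who has arrived by epoch $t$ satisfies $v_j\E[\hat c_{j,t}]\ge v_j/(16\sqrt n)-\E[W_t]$. Hence \sample$(n)$ is $1/(32\sqrt n)$-efficient on satiable demands.
\end{lemma}
\begin{proof}
Consider only buyers who have arrived by $t$. Let $q_i$ be the number of markers who outrank $i$, and let $\ell=\lfloor\sqrt n\rfloor$. Condition on $j$ not being a marker. A \emph{blocker} is a non-marker $i$, outranked by $j$, with $q_i<k_i\le q_j+\ell$.

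For $0\le h<\ell$, the non-markers below $j$ with $q_i=q_j+h$ form a run in a sequence of fair coins, so their expected number is at most $1$. Each is a blocker with probability $(\ell-h)/(2n)$. The expected number of blockers is thus at most $\ell(\ell+1)/(4n)\le1/2$. Given all the other coins, the event $q_j<k_j\le q_j+\ell$ has probability $\ell/(2n)$.

So with unconditional probability at least $\ell/(8n)\ge1/(16\sqrt n)$, buyer $j$ is a non-marker, this event holds, and there is no blocker. Then $j$ is admitted, and everyone served ahead of her outranks her. This gives $v_j\hat c_{j,t}\ge v_j-W_t$ on that event. Take expectations, and apply Lemma~\ref{lem:acct} with $\kappa=1$.
\end{proof}

\subsection{The movement of the frontier}

Fix a stage of the main branch and condition on $U$. The ranks $\pi_1,\dots,\pi_N$, read along the queue, form a uniformly random permutation. Let $m_u$ be the rank of the frontier after position $u$, with $m_a=0$. Position $u$ holds a \emph{record} if $m_u>m_{u-1}$, in which case $m_u=\pi_u$. Put
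\[
\lambda=\frac{w^2}{2N}=\frac{1+4\eps}{2},\qquad\Delta=n^{0.85}.
\]
All asymptotic notation in this section depends on $n$ alone.

We use two standard inequalities. First, the number of elements of a fixed set $I$ among $\pi_1,\dots,\pi_u$ differs from $u|I|/N$ by more than $x$ with probability at most $2e^{-2x^2/|I|}$~\cite{Hoeffding}. Second, suppose a martingale starts at $0$, has increments of absolute value at most $C$, and has conditional variances summing to at most $V$. Then it ever leaves $[-x,x]$ with probability at most $2e^{-x^2/(2V+2Cx)}$~\cite{Freedman}.

\begin{lemma}[frontier]\label{lem:frontier}
(i) With probability $1-e^{-\Omega(n^{0.1})}$, we have $|m_u-\lambda(u-a)|\le\Delta$ for all $a\le u\le N-a$.
(ii) For each interval of $D$ ranks in $[1,(1+\eps)n]$, the expected number of records with rank in that interval is at least $(1-o(1))\,2D/w$.
\end{lemma}
\begin{proof}
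Call position $u\in(a,N-a]$ \emph{regular} if two conditions hold:
\begin{itemize}
\item $m_{u-1}\le3n/2$;
\item for $u'\in\{a,u-1\}$, each interval $I$ of at most $2w$ ranks contains $u'|I|/N\pm n^{0.3}$ of $\pi_1,\dots,\pi_{u'}$.
\end{itemize}
Regularity is determined by $\pi_1,\dots,\pi_{u-1}$. By the first inequality and a union bound, the second condition holds for all $u$ with probability $1-e^{-\Omega(n^{0.1})}$.

Let $\gamma=n^{0.3}/(\eps w)=\Theta(n^{-0.18})$, and condition on a past that makes $u$ regular. The counts for $u'=a$ show that the $k$-th marker below the frontier has rank $\theta=m_{u-1}+(1\pm O(\gamma))w$. The rank $\pi_u$ is uniform on the $N-u+1\ge\eps N$ unused ranks. So the counts for $u'=u-1$ give
\[
\Pr[\pi_u\in I]=\frac{|I|\pm\gamma w}{N}\qquad\text{for each interval $I$ of at most $2w$ ranks.}
\]
A record occurs exactly when $m_{u-1}<\pi_u<\theta$. Therefore
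\begin{align}
\Pr[\text{record at }u]&=(1\pm O(\gamma))\,w/N,\label{eq:rec}\\
\E[m_u-m_{u-1}]&=\sum_{y=1}^{\theta-m_{u-1}-1}\Pr[m_{u-1}+y\le\pi_u<\theta]=(1\pm O(\gamma))\lambda .\notag
\end{align}
The increment lies in $[0,2w]$, so its conditional variance is $O(w)$.

Sum the increments minus their conditional means over the regular positions. This is a martingale with $C=2w$ and $V=O(n^{1.5})$. It stays in $[-n^{0.8},n^{0.8}]$ with probability $1-e^{-\Omega(n^{0.1})}$. Suppose this happens and all the counts are as above. If all positions up to $u$ are regular, then
\[
|m_u-\lambda(u-a)|\le n^{0.8}+O(\gamma n)\le\Delta .
\]
In particular $m_u\le(1+4\eps)n+\Delta\le3n/2$, so the next position is regular too. Induction proves (i), and shows that on the same event every position is regular.

For (ii), let the interval be $(y,y+D]$. Consider the $u$ with
\[
y+\Delta\le\lambda(u-1-a)\le y+D-\Delta-2w .
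\]
There are $(1-o(1))D/\lambda$ of them. They lie in $(a,N-a]$, because $\lambda(N-2a)\ge(1+\eps)n$ for large $n$. For each of them, with probability $1-o(1)$ the position is regular and $|m_{u-1}-\lambda(u-1-a)|\le\Delta$. This event is determined by the past. On it, \eqref{eq:rec} applies, and a record at $u$ has rank in $(y,y+D]$. The expected count is thus at least $(1-o(1))Dw/(\lambda N)=(1-o(1))\,2D/w$.
\end{proof}

\subsection{The Sweep mechanism}

\begin{lemma}\label{lem:main}
In the main branch, every buyer $j$ who is settled in epoch $t$ satisfies
\[
v_j\E[\hat c_{j,t}]\ge(1-o(1))\sqrt{2/n}\;v_j-o(1)\,\E[W_t].
\]
\end{lemma}
\begin{proof}
Let $s$ be the stage of epoch $t$. The rank of $j$ in stage $s$ is $R=sD+U+R_0$, where $R_0$ is her rank among the settled buyers. Since $(s+1)D\le\eps n$, the rank $R$ is uniform on an interval of $D$ ranks in $[1,(1+\eps)n]$. By Lemma~\ref{lem:frontier}(ii), $j$ is a record in stage $s$ with probability at least $(1-o(1))\,2/w$.

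Let $u$ be her position. Let $G$ be the event that she is a record in stage $s$, that $|R-\lambda(u-a)|\le\Delta$, and that she is admitted in epoch $t$. Suppose that she is a record in stage $s$ and that the bound of Lemma~\ref{lem:frontier}(i) holds in all stages. We claim that $G$ occurs. The bound on $R$ holds because $R=m_u$. In an earlier stage in which she is settled, her rank is at most $R-D$. In that stage the frontier just before her has rank at least
\[
\lambda(u-1-a)-\Delta\ge R-2\Delta-\lambda\ge R-D .
\]
So she passes in that stage too, which proves the claim. A union bound over the stages gives
\[
\Pr[G]\ge(1-o(1))\,2/w-n^{0.06}e^{-\Omega(n^{0.1})}=(1-o(1))\sqrt{2/n}.
\]

It remains to bound the traffic ahead of $j$. Condition on $U$ and on the relative order of everyone except $j$, and denote this information by $\mathcal F$. Her position is still uniform on $\{1,\dots,N\}$. Let $A$ be the set of positions for which $G$ occurs. Then $|A|\le2\Delta/\lambda+1$.

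Suppose that $A$ is nonempty, and let $u^*=\max A\le N-a$. Let $\Lambda$ be the traffic in epoch $t$ of the buyers ahead of $j$ when she stands at $u^*$. All of those who are served passed in stage $s$. They outrank $j$, because she is a record there. A buyer's traffic does not depend on the order of those behind her, so:
\begin{itemize}
\item if $j$ stands at a position in $A$, then $\hat c_{j,t}\ge1-\Lambda$;
\item if $j$ stands at any of the at least $\eps N$ positions $u\ge u^*$, then $W_t\ge v_j\Lambda$.
\end{itemize}
The second fact gives $\E[W_t\mid\mathcal F]\ge\eps v_j\Lambda$. With the first,
\[
v_j\E[\hat c_{j,t}\mid\mathcal F]\ge\frac{|A|}{N}v_j(1-\Lambda)\ge v_j\Pr[G\mid\mathcal F]-\frac{2\Delta/\lambda+1}{\eps N}\,\E[W_t\mid\mathcal F].
\]
The resulting inequality is trivial when $A$ is empty. The coefficient of the last term is $O(n^{-0.13})$, and taking expectations finishes the proof.
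\end{proof}

\begin{theorem}\label{thm:upper}
\sweep$(n)$ is universally truthful for eager demands, pays no rebates, and is $(1-o(1))\sqrt{2/n}$-efficient on satiable demands.
\end{theorem}
\begin{proof}
The incentive claims follow from Theorem~\ref{thm:truthful}. Let $P_1$ and $P_2$ be the sets of pairs $(j,t)$ for which $j$ is settled and fresh, respectively, so that $\OPT=\OPT(P_1)+\OPT(P_2)$. Apply Lemma~\ref{lem:acct} to each branch. In the main branch use $P_1$ and Lemma~\ref{lem:main}. In the other branch only one batch is eligible at a time, so the first inequality of Lemma~\ref{lem:sample} holds on $P_2$ with $n'$ in place of $n$. Together,
\[
\E[W]\ge(1-\eps)(1-o(1))\sqrt{2/n}\;\OPT(P_1)+\frac{\eps}{32\sqrt{n'}}\OPT(P_2).
\]
The second coefficient is $\Theta(n^{-0.49})$, which exceeds $\sqrt{2/n}$ for large $n$.
\end{proof}

\section{Limits on efficiency}

We now allow any mechanism in the model of Section~2. All allocation periods in this section are $[1,T]$.

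\subsection{Retransmission}

For an integer $B\le T$, a \emph{stream} of length $B$ demands $1$ in epochs $1,\dots,B$ and nothing later. A \emph{file} of size $B$ demands $\min(1,B-x)$. These are the time-varying and the buffered demand with the same generation process, and both request $1$ in each of the first $B$ epochs. A stream buyer can pose as a file buyer by sending filler in place of the bytes that were dropped.

Fix a buyer, and fix the values and demands of the others, who are straightforward. Let $S_B(v)$ and $F_B(v)$ be her expected total traffic under straightforward play with value $v$, as a stream and as a file. Then $h_B=F_B-S_B\in[0,B]$ is the expected service that the file receives after epoch $B$. The next lemma says that this late service is nearly increasing in the bid. Under \spq{} it can be decreasing.

\begin{lemma}[retransmission]\label{lem:re}
If the mechanism is truthful in expectation for streams and files, then there is a nondecreasing $\psi:(0,\infty)\to[0,B]$ such that
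\[
h_B\ge\psi\qquad\text{and}\qquad\int_0^\infty\bigl(h_B(v)-\psi(v)\bigr)\frac{dv}{v}\le B .
\]
\end{lemma}
\begin{proof}
Let $P_S,P_F$ be the expected payments and $u_S,u_F$ the expected utilities under straightforward play. Truthful bidding gives $u_S(v)=\max_b\,(vS_B(b)-P_S(b))$. So $u_S$ is convex and Lipschitz, with $u_S'=S_B$ almost everywhere. Likewise $u_F'=F_B$. Put $H=u_F-u_S$, so that $H'=h_B$ almost everywhere.

A file buyer can act as a stream buyer, so $H\ge0$. A stream buyer can act as a file buyer without changing her real traffic, so $P_F\ge P_S$. Hence
\[
0\le H(v)=vh_B(v)-\bigl(P_F(v)-P_S(v)\bigr)\le vh_B(v).
\]
Let $\psi(v)=H(v)/v$. Then $0\le\psi\le h_B\le B$. The function $\psi$ is locally Lipschitz, and $\psi'(v)=(h_B(v)-\psi(v))/v\ge0$ almost everywhere. So $\psi$ is nondecreasing, and the integral equals its total increase, which is at most $B$.
\end{proof}

\begin{corollary}\label{cor:spq}
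Let $q>1/2$. No mechanism that is truthful in expectation for streams and files produces the \spq{} schedule with probability at least $q$ on all such instances with two buyers, two epochs and values at least $1$.
\end{corollary}
\begin{proof}
Take $B=1$, and let the other buyer be a stream of length $1$ with value $V$. Such a mechanism has $h_1(v)\le1-q$ for $v>V$, so $\psi\le1-q$ everywhere. It also has $h_1(v)\ge q$ for $1\le v<V$. Lemma~\ref{lem:re} gives $(2q-1)\ln V\le1$, which fails for large $V$.
\end{proof}

\subsection{The matching bound}

The idea is that a buyer who is served when she has the highest value must be served almost as often when her value is slightly lower. The buyers just below the top then use up the link.

\begin{theorem}\label{thm:lower}
Suppose a mechanism for $n$ buyers is truthful in expectation for streams and files, and is $\rho$-efficient on streams. Then
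\[
\rho\le\frac{1+\sqrt{2n+1}}{n}.
\]
\end{theorem}
\begin{proof}
Fix a large integer $L$. For \emph{levels} $\ell=1,\dots,L$ define
\[
J_\ell=\bigl[e^{2L(L-\ell)},\,e^{2L(L-\ell)+L}\bigr],\qquad B_\ell=\bigl\lceil Le^{2L^2}\bigr\rceil^{\ell},
\]
and let $T=B_L$. Each buyer independently draws a uniform level $\ell$, and then a value from $J_\ell$ with density $1/(Lv)$. Her demand is a stream of length $B_\ell$. Later levels thus have lower values and longer streams.

Fix buyer $i$. For $\ell\le m$, let $\sigma_i(\ell,m)$ and $\phi_i(\ell,m)$ be the expectations of $S_{B_\ell}(v)/B_\ell$ and $F_{B_\ell}(v)/B_\ell$. Here $v$ is drawn as at level $m$, and the other buyers are drawn as above. Both numbers lie in $[0,1]$. We omit the index $i$ in the next three steps.

\emph{Step 1: $\sigma(\ell,\ell)\ge\rho-(n+2)/L$.}
Suppose $i$ has level $\ell$ and value $v$, and nobody else has level $\ell$. Cut all longer streams to length $B_\ell$. The mechanism is online, so this does not change the service that $i$ receives. In the new instance $\OPT\ge vB_\ell$. Buyers at earlier levels, if any, contribute at most $e^{2L^2}B_{\ell-1}\le vB_\ell/L$ to welfare. Buyers at later levels have values at most $v/L$, so they also contribute at most $vB_\ell/L$. Efficiency forces $S_{B_\ell}(v)\ge(\rho-2/L)B_\ell$. Another buyer has level $\ell$ with probability at most $n/L$, and the claim follows.

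\emph{Step 2: $\phi(\ell,m)-\sigma(\ell,m)\le\phi(\ell,\ell)-\sigma(\ell,\ell)+1/L$ for $\ell<m$.}
Fix the other buyers and apply Lemma~\ref{lem:re} with $B=B_\ell$. The average of $h_B$ over $J_m$, with density $1/(Lv)$, exceeds that of $\psi$ by at most $B/L$. Since $J_m$ lies below $J_\ell$, the average of $\psi$ over $J_m$ is at most its average over $J_\ell$. This in turn is at most the average of $h_B$ over $J_\ell$. Divide by $B$ and average over the other buyers.

\emph{Step 3: $\phi(\ell,m)\ge\phi(m,m)-2/L$ for $\ell<m$.}
Fix the other buyers and the bid $v$. Let $X$ be the total service that $i$ would receive by requesting $1$ in every epoch. A file of size $B$ makes the same requests until its total exceeds $B-1$, and its total never exceeds $B$. Hence $|F_B(v)-\E[\min(X,B)]|\le1$. The claim follows because $\min(X,B)/B$ is nonincreasing in $B$, and $B_m\ge B_\ell\ge L$.

Put $\rho'=\rho-(n+5)/L$. The three steps give, for all $\ell\le m$,
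\[
\sigma_i(\ell,m)\ge\rho'-\bigl(\phi_i(\ell,\ell)-\phi_i(m,m)\bigr).
\]
Fix an offset $y\in\{0,\dots,L-1\}$ and sum over $\ell$ with $m=\ell+y$. The $\phi$ terms telescope to at most $y$. Since $\sigma_i\ge0$,
\begin{equation}\label{eq:offset}
\sum_{\ell=1}^{L-y}\sigma_i(\ell,\ell+y)\ge\bigl((L-y)\rho'-y\bigr)_+ .
\end{equation}

Finally we use the capacity constraint. A buyer at level $m\ge\ell$ requests $1$ in each of the first $B_\ell$ epochs, exactly as a stream of length $B_\ell$ does. Her expected service in those epochs is therefore $B_\ell\,\sigma_i(\ell,m)$. So for each $\ell$,
\[
\frac1L\sum_{i=1}^n\sum_{m\ge\ell}\sigma_i(\ell,m)\le1 .
\]
Summing over $\ell$ and using \eqref{eq:offset} gives $n\sum_{y=0}^{L-1}((L-y)\rho'-y)_+\le L^2$. Divide by $L^2$ and let $L\to\infty$:
\[
1\ge n\int_0^1\bigl(\rho-(1+\rho)x\bigr)_+\,dx=\frac{n\rho^2}{2(1+\rho)} .
\]
Solving for $\rho$ proves the theorem.
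\end{proof}

Streams and files are natural and satiable. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that the optimal guarantee on satiable demands is $(1+o(1))\sqrt{2/n}$, under either notion of truthfulness. On streams \spq{} with true values attains $\OPT$, so Theorem~\ref{thm:lower} also holds with \spq{} as the benchmark.

\subsection{Other demand models}

Satiability cannot be dropped from the efficiency claim of Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:all}
Some price ladder is $1/n$-efficient on eager demands. No online routing policy is $\rho$-efficient on natural demands for any $\rho>1/n$.
\end{proposition}
\begin{proof}
Choose one of the $n$ buyer numbers uniformly and make only that buyer eligible, at price $0$. By eagerness she sends at least as much as in the optimum, which proves the first claim.

For the second, give all buyers value $1$ and demand $1$ in epoch 1. One buyer, chosen uniformly, keeps demanding $1$ if she received more than $1/2$ in that epoch. The others stop. At most one buyer receives more than $1/2$, and the router cannot yet tell the buyers apart. So expected welfare is at most $1+(T-1)/n$, while $\OPT=T$. Let $T\to\infty$.
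\end{proof}

\section{Conclusion}

When buyers can send fake traffic, priority cannot be assigned in order of bid without losing truthfulness. Price ladders restore dominant strategies for all natural demands. On satiable demands they attain the best worst-case welfare of any truthful online mechanism, up to a factor $1+o(1)$.

Several questions remain. We did not optimize the exponents in \sweep{}, and its guarantee is asymptotic; \sample{} has an explicit guarantee for every $n$. Both mechanisms need a bound on the number of buyers, and we treat arrival times as exogenous. Theorem~\ref{thm:lower} leaves room for better guarantees when values lie in a narrow range, when a prior is available, or when buyers can report their demand in advance. We have also assumed a trusted router. It would be useful to know whether the revenue pooling of~\cite{SPKH} can be adapted to make sellers follow a price ladder.

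\end{document}
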